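# Feature Selection for Every Loss at Once: Wrappers, Hardness and an Optimal Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsamardinos and Aliferis [20] argued that optimal feature selection must be tailored to the performance metric, and gave an optimal filter for the case where no predictive information may be sacrificed. We treat the case where accuracy is traded against the price of the features, in Bayesian Networks of size $n$ and bounded width $q$. We give a filter that is told neither the loss nor the budget. It returns a list of subsets, of length independent of $n$, that contains an $\varepsilon$-optimal solution for every bounded loss and every budget. For fixed $q$ and $\varepsilon$ its running time is $\exp(O(\log^{2q-1}n))$. Under the randomized Exponential Time Hypothesis this is optimal, including the exponent $2q-1$, even among algorithms that need only tell 99% accuracy from 51%. Black-box wrappers need exponentially many evaluations on networks of bounded width.

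## 1 Feature Selection When Features Have Prices

In this section we define the problem, state the results, and compare them with earlier work.

Tsamardinos and Aliferis [20] (hereafter TA) ask for the feature subset and learner that jointly maximize a metric. Unlike Kohavi and John [14], they let the metric charge for features. Their solution, the Markov Blanket of the target $T$, applies when calibrated prediction takes absolute priority over price. If the blanket is unaffordable, the best subset depends on the loss and may lie entirely outside the blanket.

In the sample limit the best learner attains the Bayes risk, so only the subset remains to be chosen.

**Definition 1. Risk.** A *loss* assigns a number $\ell(a,t)\in[0,1]$ to each action $a$ and value $t$ of $T$. For a feature subset $S$ with values $X_S$, the *risk* $R_\ell(S)$ is the infimum of $E\,\ell(a(X_S),T)$ over all decision rules. The risk under 0/1-Loss is called the *error*.

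**Definition 2. Instance of width $q$.** An instance is a rooted tree with a variable $H_v$, taking at most $q$ values, at each node $v$. The root variable is $T$, with a given distribution. Each inner node has one or two children, whose variables are drawn jointly from a table conditional on $H_v$. Each leaf has a *panel* of features, also drawn from a table conditional on $H_v$. A price is listed for each subset of each panel, and the price $c(S)$ is the sum over panels. All numbers are rational, and $n$ is the length of the input.

Simple Bayes models with $q$ classes, hidden Markov models with $q$ states, and tree networks with $q$-valued variables have width $q$. So does every Bayesian Network, with or without hidden variables, that has a junction tree whose cliques take at most $q$ joint values. To see this, use the cliques as the $H_v$, attach each feature to a clique containing it, and make the tree binary by copying. Panels with one feature give ordinary additive prices. Larger panels express shared costs or incompatible tests.

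Our main result (Theorems 2 and 4) is that, for fixed $q\ge2$ and small fixed $\varepsilon$, finding a subset within budget whose risk is within $\varepsilon$ of the optimum takes time

$$\exp\big(\Theta(\log^{2q-1}n)\big).$$

The upper bound is unconditional, and one run of the algorithm serves all losses. The lower bound assumes the randomized Exponential Time Hypothesis and holds for each nontrivial loss on a binary target separately.

The closest earlier work concerns the value of information. Krause and Guestrin [16] solve subset selection on chains in which the selected variables separate the chain, and show that exact optimization on polytrees is $\mathrm{NP}^{\mathrm{PP}}$-hard. For information gain with conditionally independent observations they obtain a constant-factor approximation [15]. Bilgic and Getoor [4] use the graph to prune a search that remains exponential in the worst case.

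Approximation by dynamic programming is known for particular objectives. Radovilsky and Shimony [19] treat two objectives on binary and Gaussian trees, and Mahalanabis and Štefankovič [17] treat squared error in Gaussian models of bounded treewidth. We know of no published approximation scheme for general losses on discrete networks of bounded width, nor of a matching lower bound.

Throughout, $d=q-1$, the symbol $\circ$ denotes the coordinatewise product, and implicit constants may depend on $q$.

## 2 Relevancy Without the Loss

TA propose that relevancy be a property of subsets, and prove that no family of subsets consists of solutions for all metrics. We ask instead that the family *contain* a solution for each metric, and we let it depend on the prices.

**Definition 3. Relevant family.** A family $\mathcal F$ of feature subsets is *$\varepsilon$-relevant* if for every subset $S$ there is an $S'\in\mathcal F$ such that

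$$c(S')\le c(S)\qquad\text{and}\qquad R_\ell(S')\le R_\ell(S)+\varepsilon\quad\text{for every loss }\ell .$$

Applying the definition to an optimal $S$ gives:

**Proposition 1.** *For every loss, an $\varepsilon$-relevant family contains a subset that is within $\varepsilon$ of optimal under any given budget. The same holds for minimizing $R_\ell(S)+u(c(S))$, for any nondecreasing function $u$.*

## 3 Wrappers Need Exponentially Many Evaluations

In this section we show that bounded width does not help a wrapper. A *black-box wrapper* knows the prices and the budget. It learns about the distribution only by requesting risks $R_\ell(S)$, for losses and subsets of its choice, affordable or not.

The No Free Lunch theorem of TA uses artificial metrics or classifiers. Cover and Van Campenhout [5] use the Bayes classifier, but place no restriction on the dependence among features. The following construction, a form of secret sharing [2], uses the Bayes classifier on a tree.

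**Theorem 1.** *For every $k$ there are $2^k$ tree networks on a uniform binary target and $3k$ features with at most 64 values each, sharing the same additive prices and budget, with the following property. In each network one affordable subset determines $T$, and every other affordable subset is independent of $T$. On a uniformly chosen network, a black-box wrapper making $Q$ requests finds that subset with probability at most $(Q+1)2^{-k}$.*

*Proof.* Work modulo 2. Let $a_i,b_i,e_i$ for $i\le k$ be independent uniform bits, and put $a=\sum a_i$, $b=\sum b_i$ and $T=a+b$. For $\omega\in\{0,1\}^k$ the features are

$$H_i=\Big(\sum_{j\ge i}a_j,\ \sum_{j\ge i}b_j,\ b,\ a_i,\ b_i,\ e_i\Big),\qquad X_{i,j}=(a_i,\ e_i+jb,\ y_{i,j})\quad(j=0,1).$$

Here $y_{i,j}=b_i$ if $j=\omega_i$, and otherwise $y_{i,j}$ is a fresh uniform bit. The network is the chain $T\to H_1\to\dots\to H_k$, with $X_{i,0}$ and $X_{i,1}$ as children of $H_i$. Each $X_{i,j}$ costs 1, each $H_i$ costs $k+1$, and the budget is $k$. Let $S_\omega=\{X_{i,\omega_i}:i\le k\}$.

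All variables are linear in independent bits, and no coordinate of a feature mixes the $a_i$ with other bits. Hence a subset determines $T$ if it determines both $a$ and $b$, and is independent of $T$ otherwise.

Whether a subset determines $a$ does not depend on $\omega$. It determines $b$ exactly when it contains some $H_i$, contains both members of a pair, or equals $S_\omega$. An affordable subset that determines $a$ has exactly one member of each pair, so $S_\omega$ is the only affordable subset that determines $T$.

The answers therefore agree with one fixed function, independent of $\omega$, until $S_\omega$ is requested. With its coins fixed, the wrapper succeeds only if $S_\omega$ is among $Q$ predetermined requests and one predetermined output. $\square$

## 4 A Lower Bound for Every Algorithm

In this section the algorithm is given both the network and the loss. We first encode a formula in a very small difference of risk. We then magnify that difference without increasing the width.

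For an observation of a uniform bit $b\in\{\pm1\}$, write $\hat b$ for the posterior mean and call $s=E\hat b^2$ the *strength* of the observation. Given $b$, the observation has density $1+b\hat b$ relative to its marginal law. In particular, $s=E[\hat b\mid b=1]$.

### 4.1 A Formula Fits in a Small Difference of Strength

For $w\in(0,\infty)^d$ and signed measures $\mu,\mu'$, define

$$f(w)=\frac1{1+(w_1+\dots+w_d)/d},\qquad B(\mu,\mu')=\iint f(w\circ w')\,d\mu(w)\,d\mu'(w').$$

**Lemma 1.** *Given an integer $L\ge2$, let $D=L^{2d}$. In time $2^{O(L)}$ one can compute a finite set $\mathcal W$ of rational points in $[2^{-O(L)},2^{O(L)}]^d$ and rational signed measures $\mu_1,\dots,\mu_D$ on $\mathcal W$, each of total variation $2^{O(L)}$, such that*

$$B\Big(\sum_j z_j\mu_j,\sum_j z_j\mu_j\Big)\le-\|z\|_2^2\qquad\text{for all }z\in\mathbb R^D. \tag{1}$$

*Proof.* Put $\sigma(u)=(u_1+\dots+u_d)/q$ and $\kappa(u)=e^{\sigma(u)}f(e^u)$. The maximum of $0,u_1,\dots,u_d$ exceeds their mean by at least $\|u\|_\infty/q$, so

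$$0<\kappa(u)\le d\,e^{-\|u\|_\infty/q}. \tag{2}$$

Let $a_h=1/q+i\xi_h$. Using $1/(1+x)=\int_0^\infty e^{-t(1+x)}dt$, we obtain

$$\hat\kappa(\xi)=\int\kappa(u)e^{i\xi\cdot u}du=d^{\sum_h a_h}\,\Gamma\Big(1-\sum_ha_h\Big)\prod_h\Gamma(a_h).$$

Thus $1/\hat\kappa$ is entire. By Stirling's formula its modulus is at most $e^{O(1+|\xi|)}$ on the strip $\|\mathrm{Im}\,\xi\|_\infty\le1$.

Next let

$$\psi(u)=e^{-\|u\|_2^2}\prod_h\frac{\sin(\pi Lu_h)}{\pi Lu_h}.$$

This function is 1 at the origin and 0 at every other point of $L^{-1}\mathbb Z^d$. Its transform $\hat\psi$ is the average of the translates of a fixed Gaussian by the vectors of $[-\pi L,\pi L]^d$. Hence the integral of $(1+|\xi|)\,|\hat\psi/\hat\kappa|$ over any translate of $\mathbb R^d$ in the strip is $2^{O(L)}$.

Let $\varphi$ be the inverse transform of $\hat\psi/\hat\kappa$. It is real, and shifting the contour in one coordinate gives

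$$|\varphi(u)|+|\nabla\varphi(u)|\le2^{O(L)}e^{-\|u\|_\infty}. \tag{3}$$

By construction, $\kappa*\varphi=\psi$.

Let $u_1,\dots,u_D$ be the points of $L^{-1}\mathbb Z^d\cap[0,L)^d$, and let $o=(CL,\dots,CL)$ for a large constant $C$. Let $\zeta_j$ be the image of the measure $\varphi(v)\,dv$ under $v\mapsto o-u_j-v$. Let $\zeta'_j$ be the unit mass at $u_j-o$. For the form $K(\zeta,\zeta')=\iint\kappa(u+u')\,d\zeta\,d\zeta'$ we have

$$K(\zeta_j,\zeta'_l)=\psi(u_l-u_j)=\mathbf 1[j=l].$$

By (2) and (3), both $|K(\zeta_j,\zeta_l)|$ and $|K(\zeta'_j,\zeta'_l)|$ are at most $2^{O(L)}e^{-2CL/q}$, which is below $1/(6D)$ for large $C$. So the matrix of $K$ on the measures $\zeta_j-\zeta_j'$ is entrywise within $1/(3D)$ of $-2I$.

Truncate $\varphi$ outside a cube of side $O(L)$. By (3), this changes each entry by at most $1/(3D)$. Then multiply each measure by $e^{\sigma(u)}$ and substitute $w=e^u$, which turns $K$ into $B$.

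The measures now have total variation $2^{O(L)}$ and are supported where $\|u\|_\infty=O(L)$. Since $f(e^u)$ is bounded and Lipschitz, discretizing to rational points and weights at a sufficiently fine precision $2^{-O(L)}$ changes each entry by at most another $1/(3D)$. The required integrals can be computed to this precision by Riemann sums in time $2^{O(L)}$.

The left side of (1) is now at most $-2\|z\|_2^2+\|z\|_1^2/D\le-\|z\|_2^2$. $\square$

A *gadget* is a network of width $q$ whose root is a uniform bit $b$ and whose panels have two features each. A *choice* selects one feature from every panel.

**Lemma 2.** *Given a 3-CNF formula with $m$ clauses, there is an $L=O(m^{1/(2q-1)})$ such that in time $2^{O(L)}$ one can compute a gadget and rationals $\alpha,\beta$ with $\alpha-\beta\ge2^{-O(L)}$ and the following property. If the formula is satisfiable, some choice has strength at least $\alpha$. Otherwise every choice has strength at most $\beta$.*

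*Proof.* Take the least $L\ge2$ with $D'L\ge m$, where $D'=\lfloor L^{2d}/(q+3)\rfloor$. Since $2d+1=2q-1$, this $L$ has the stated size.

*The formula.* Use variables with values $\pm1$. For each clause, with literals $l_1,l_2,l_3$, introduce two new variables $y,y'$ and the equation

$$l_1+l_2+l_3+y+y'-x_*=0,$$

where $x_*$ is one further variable shared by all clauses. Negating all variables preserves solutions, so we may take $x_*=1$. The system is therefore solvable exactly when the formula is satisfiable.

Each left side lies in $[-6,6]$, so $L$ equations can be packed into one equivalent equation using the multipliers $1,16,\dots,16^{L-1}$. We obtain $N=O(m)$ vectors $v_i\in\mathbb Z^{D'}$, with entries of size $2^{O(L)}$, such that the formula is satisfiable exactly when $\sum_ix_iv_i=0$ for some $x\in\{\pm1\}^N$.

*The measures.* Apply Lemma 1. Choose a probability measure $\pi_0$ on $(0,\infty)^d$ with mean $\mathbf 1=(1,\dots,1)$ that gives mass at least $2^{-O(L)}$ to every point of $\mathcal W$. For this, give those points a sufficiently small common mass and put the remainder on the point that corrects the mean.

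Let $\delta$ be the unit mass at $\mathbf 1$. Consider the $q+2$ linear conditions

$$\int d\mu=0,\qquad\int w_h\,d\mu=0\ \ (1\le h\le d),\qquad B(\mu,\delta)=B(\mu,\pi_0)=0. \tag{4}$$

Form $D'$ disjoint blocks of $q+3$ of the measures $\mu_j$. In each block choose a rational combination that satisfies (4) and whose largest coefficient has modulus 1. The resulting measures $\mu'_1,\dots,\mu'_{D'}$ still satisfy (1).

Put $\nu_i=\sum_jv_{ij}\mu_j'$. Choose a rational $\eta\in[2^{-O(L)},1]$ such that $\eta|\nu_i|\le\pi_0$ pointwise for all $i$. Let $\tau=\eta^2/(64N^3)$.

*The gadget.* Let $G=0$ if $b=1$, and let $G$ be uniform on $\{1,\dots,d\}$ otherwise. Copy $G$ down a binary tree to $N$ leaves. Leaf $i$ has two conditionally independent features $X_i^{x}$, for $x=\pm1$. Given $G=0$, the feature $X_i^x$ is a point $w$ drawn from

$$\pi_i^x=(1-\tau)\delta+\tau(\pi_0+x\eta\nu_i).$$

Given $G=h\ge1$, its law is $w_h\,\pi_i^x(dw)$. By (4), all of these are probability measures.

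*The strength.* A choice is a vector $x\in\{\pm1\}^N$. After observing $w^1,\dots,w^N$, the posterior probability of $b=1$ is $f(w^1\circ\dots\circ w^N)$. Hence

$$s(x)=-1+2\int f(w^1\circ\dots\circ w^N)\prod_id\pi_i^{x_i}(w^i).$$

Write $\pi_i^{x_i}=\delta+\tau(\pi_0-\delta+x_i\eta\nu_i)$ and expand in $\tau$. Each parenthesis has total variation at most 2, so the terms of order three and higher contribute at most $16N^3\tau^3=\tau^2\eta^2/4$ in absolute value.

By (4), the only remaining part that depends on $x$ is $2\tau^2\eta^2\sum_{i<j}x_ix_jB(\nu_i,\nu_j)$. Since $x_i^2=1$, there is a rational $s_0$, computable in time $2^{O(L)}$, such that

$$\Big|s(x)-s_0-\tau^2\eta^2B\Big(\sum_ix_i\nu_i,\sum_ix_i\nu_i\Big)\Big|\le\tau^2\eta^2/4.$$

The value of $B$ here is 0 if $\sum_i x_iv_i=0$. By (1) it is at most $-1$ otherwise. Take $\alpha=s_0-\tau^2\eta^2/4$ and $\beta=s_0-3\tau^2\eta^2/4$. $\square$

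### 4.2 A Network of Width Two Magnifies Any Difference

To preserve the exponent, the gap $\alpha-\beta$ must be magnified by a network of size polynomial in $1/(\alpha-\beta)$. Valiant's formulas [21] do this for probabilities of events. For noisy observations we use Arıkan's polarization [1].

A *channel* $W$ produces an observation of a uniform bit. The channel $W^+$ sends its bit through two independent copies of $W$. The channel $W^-$ draws two uniform bits whose product is its input, and sends one through each copy. A word $\omega\in\{+,-\}^J$ thus defines a channel $W^\omega$, which is a tree of width two with a copy of $W$ at each of its $2^J$ leaves.

Let $\mathcal N_s$ be the channel whose output is normal with mean $sb$ and variance $s$. Its posterior mean is the hyperbolic tangent of its output.

**Lemma 3.** *Fix $\varepsilon_0>0$. For $0\le\beta<\alpha\le1$ there is a word $\omega$ of length $J=O(\log\frac2{\alpha-\beta})$ such that $\mathcal N_\alpha^\omega$ has error at most $\varepsilon_0$ and $\mathcal N_\beta^\omega$ has error at least $1/2-\varepsilon_0$.*

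*Proof.* We first recall the argument that polarization is exponentially fast [10, 12]. Let $Z=Z(W)=E\sqrt{1-\hat b^2}$ be the Bhattacharyya coefficient, and let $g(W)=\sqrt{Z(1-Z)}$. Then

$$Z(W^+)=Z^2,\qquad Z(W^-)=E\sqrt{A^2+A'^2-A^2A'^2},$$

where $A,A'$ are independent copies of $\sqrt{1-\hat b^2}$. The last square root is convex in each variable and is at most $A+A'-AA'$. Therefore

$$Z\sqrt{2-Z^2}\le Z(W^-)\le Z(2-Z).$$

Also $1-Z\sqrt{2-Z^2}=(1-Z^2)^2/(1+Z\sqrt{2-Z^2})\le(1-Z)^2(1+Z)$. It follows that

$$g(W^+)+g(W^-)\le g(W)\Big(\sqrt{Z(1+Z)}+\sqrt{(2-Z)(1-Z^2)}\Big).$$

The two radicands sum to $2-Z^2+Z^3$, so the bracket is below 2 on $(0,1)$. At the endpoints it equals $\sqrt2$. By continuity it is at most $2\lambda$ for an absolute constant $\lambda<1$. Thus the average of $g(W^\omega)$ over words of length $J$ is at most $\lambda^J/2$.

Let $I(W)$ be the mutual information in bits. The posterior entropy lies between $1-\hat b^2$ and $\sqrt{1-\hat b^2}$, so $Z^2\le1-I\le Z$. Hence $I(1-I)\le2g^2\le g$.

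The Gaussian channel is symmetric, and both operations preserve symmetry. For symmetric channels the chain rule gives $I(W^+)+I(W^-)=2I(W)$. Moreover, the derivative of $I(\mathcal N_s)$ is a fixed positive multiple of the minimum mean-squared error [9], which is bounded away from zero for $s\le1$. So the average over words of $I(\mathcal N_\alpha^\omega)-I(\mathcal N_\beta^\omega)$ is $\Omega(\alpha-\beta)$.

Choose $\varepsilon_1>0$ such that $I\ge1-\varepsilon_1$ implies error at most $\varepsilon_0$, and $I\le\varepsilon_1$ implies error at least $1/2-\varepsilon_0$. If a word fails, then $I(\mathcal N_\alpha^\omega)<1-\varepsilon_1$ or $I(\mathcal N_\beta^\omega)>\varepsilon_1$. In either case $I(1-I)\le g$ gives

$$I(\mathcal N_\alpha^\omega)-I(\mathcal N_\beta^\omega)\le\big(g(\mathcal N_\alpha^\omega)+g(\mathcal N_\beta^\omega)\big)/\varepsilon_1.$$

If all words fail, averaging gives $\alpha-\beta=O(\lambda^J/\varepsilon_1)$. This is false for a suitable $J$ of the stated size. $\square$

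### 4.3 The Exponent Is at Least $2q-1$

The *randomized Exponential Time Hypothesis* (rETH) says that, for some $c>0$, no bounded-error randomized algorithm decides 3-CNF formulas with $m$ clauses in time $O(2^{cm})$. By sparsification [13], this is equivalent to the version that counts variables.

**Theorem 2.** *Assume rETH, and fix $q\ge2$ and $0<\varepsilon_0<1/8$. For some $c>0$, no randomized algorithm running in time $\exp(c\log^{2q-1}n)$ distinguishes the following cases, on instances of width $q$ with a uniform binary target and a given budget:*

* *some affordable subset has error at most $\varepsilon_0$;*
* *every affordable subset has error at least $1/2-\varepsilon_0$.*

*Proof.* Apply Lemma 2 to a formula. We may assume $0\le\beta<\alpha\le1$, since otherwise the formula is already decided.

Take $J=O(L)$ from Lemma 3 with $\varepsilon_0/4$. For each of the $2^J$ words, estimate its two errors to within $\varepsilon_0/8$ by simulation and belief propagation. With high probability this finds a word $\omega$ satisfying the conclusion of that lemma with $\varepsilon_0/2$.

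Build the tree of $\omega$ with root $T$. Let $\rho\le1/2$ be the reciprocal of an integer, fixed below. At each leaf attach a *bundle* of $\rho^{-2}$ independent branches. Each branch flips the leaf's bit with probability $(1-\rho)/2$ and feeds the result to its own copy of the gadget. The resulting network has width $q$.

A single feature costs 1, the budget is the number of panels, and the two features of a panel together cost more than the budget. Every affordable subset is then contained in a choice, and it suffices to consider choices.

Fix a choice, possibly different in every gadget. Consider a bundle with input $b$, whose gadgets have strengths $s_i$ with average $\bar s$. The posterior mean $\hat b_i$ from branch $i$ alone satisfies

$$|\hat b_i|\le\rho,\qquad E\hat b_i=0,\qquad E\hat b_i^2=\rho^2s_i.$$

The posterior mean from the whole bundle is $\tanh Y$, where $Y=\sum_i\operatorname{artanh}\hat b_i$. Given $b$, the summands are independent and bounded by $2\rho$. Using the density $1+b\hat b_i$, their means are $b\rho^2s_i+O(\rho^3)$ and their variances are $\rho^2s_i+O(\rho^3)$.

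The mean central limit theorem [8] states that a sum of independent centered variables $U_i$, of total variance $V$, is within Wasserstein distance $\sum_iE|U_i|^3/V$ of the centered normal law of variance $V$. Here that bound is $O(\rho)$. The mean and variance of $Y$ differ from $b\bar s$ and $\bar s$ by $O(\rho)$. So, given $b$, the law of $Y$ is within Wasserstein distance $O(\sqrt\rho)$ of the output of $\mathcal N_{\bar s}$.

Let $y$ denote all observations outside this bundle. The error for $T$ equals $E\,\Psi(\tanh Y)$, where

$$\Psi(r)=\sum_y\min_t\sum_bP(T=t,y,b)(1+br),$$

with an integral in place of the sum if $y$ is continuous. The function $\Psi$ is 1-Lipschitz. Replacing the bundle by $\mathcal N_{\bar s}$ therefore changes the error by $O(\sqrt\rho)$. Replacing all bundles, one at a time, changes it by $O(2^J\sqrt\rho)$. Choose $\rho=2^{-O(L)}$ so that this is at most $\varepsilon_0/2$.

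A Gaussian channel with a smaller parameter can be simulated from one with a larger parameter. If the formula is satisfiable, some choice has $\bar s\ge\alpha$ in every bundle, and its error is at most $\varepsilon_0$. Otherwise every choice has $\bar s\le\beta$ in every bundle, and its error is at least $1/2-\varepsilon_0$.

The construction takes time $2^{O(L)}=2^{o(m)}$, and $\log^{2q-1}n=O(L^{2q-1})=O(m)$. An algorithm as in the statement, with $c$ small enough, would contradict rETH. $\square$

In the first case of the theorem, some affordable subset has risk within $\varepsilon_0$ of the risk of knowing $T$, under every loss. In the second case, no affordable subset improves on the empty set by more than $\varepsilon_0$. The error of a given subset can be estimated by simulation. Hence *the bound applies to approximate selection under every fixed loss for which knowing a uniform binary target has positive value.*

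The proof used incompatible pairs of features. One additional state removes the need for them.

**Theorem 3.** *For $q\ge4$, Theorem 2 holds with $c(S)=|S|$, with exponent $2q-3$, and with $1/4-\varepsilon_0$ in place of $1/2-\varepsilon_0$.*

*Proof.* Start with the network of Theorem 2 for width $q-1$. Below $T$ draw a uniform *mode*, either main or check. Pass it along with the bit through all nodes above the gadgets, which then have four states. Add one leaf there, with a single feature that reports the mode.

In main mode these nodes act as before. In check mode each passes to its children uniform bits whose product is its own bit.

Inside each gadget, split the state $G=0$ into two states carrying a sign. A node in such a state passes state 0 to its children, with uniform signs whose product is its own sign. In main mode, $G$ is drawn as before and its sign is uniform. In check mode, $G=0$ and its sign is the incoming bit.

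Every feature additionally reports the sign at its leaf, with a fresh uniform sign used when $G\ne0$. The added leaf reports its incoming bit in check mode and a fresh sign in main mode. The width is $q$. Let the budget be the number of leaves.

In main mode the reported signs are independent of everything else. In check mode their product is $T$, and a subset that misses a leaf is independent of $T$.

If the formula is satisfiable, a good choice together with the added feature has error at most $\varepsilon_0$. Suppose it is not. An affordable subset either misses a leaf or takes exactly one feature from each leaf. Even given the mode, its error is then $1/2$ in check mode or at least $1/2-\varepsilon_0$ in main mode, respectively. $\square$

Faithfulness, which TA assume, does not remove the hardness. Regard the instance as a Bayesian Network by factoring each table with the chain rule. Each of the at most $4^n$ independencies not entailed by the graph forces a nonzero polynomial of degree $O(n)$ in the table entries to vanish [18]. A tiny random perturbation with polynomially many bits avoids all of them with high probability, preserves the width, and changes all risks negligibly.

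## 5 Designing a Filter for All Losses

We now turn to the upper bound. The plan is to keep, at each node, only the cheapest among subsets that are interchangeable for the rest of the network. Section 4 shows that a network can magnify polynomially small differences, so we need a short summary of a subset that is accurate to about $\varepsilon/n$. A histogram of likelihood ratios at that accuracy has polynomially many entries, and so exponentially many possible values.

We show that after the loss is smoothed once, at the root, polylogarithmically many numbers suffice at every node. Related ideas are the sparsification of likelihood ratios in [7], the moment-matching covers of [6], and the complex continuation of hidden Markov filtering in [11].

Fix $0<\varepsilon\le1/2$, and now let $L=\log(n/\varepsilon)$ and $\theta=\varepsilon/20$. Pad every $H_v$ to the values $0,\dots,d$. Mix every conditional table with the uniform table, with weight $\varepsilon/(10n)$. By coupling, this changes every risk by at most $\varepsilon/10$. All table entries are now at least $\gamma=\varepsilon/(10q^2n^2)$. We work with this modified instance.

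For a loss $\ell$ and a positive vector $p$, let

$$\Lambda(p)=\inf_a\sum_tP(t)\,\ell(a,t)\,p_t,\qquad\tilde\Lambda(p)=E\,\Lambda(p\circ e^{\theta U}),$$

where $U$ is standard normal in $\mathbb R^q$. Both functions are homogeneous of degree one. The risk $R_\ell(S)$ is the sum of $\Lambda$ over the likelihood vectors $(P(X_S=y\mid T=t))_t$. Let $\tilde R_\ell(S)$ be the same sum for $\tilde\Lambda$. Define the sector

$$\Omega=\{z\in\mathbb C^q: z_t\ne0\text{ and }|\arg z_t|<\theta\text{ for all }t\}.$$

**Lemma 4.** *For all $S$ and $\ell$ we have $|\tilde R_\ell(S)-R_\ell(S)|\le\varepsilon/10$. The function $\tilde\Lambda$ extends holomorphically to $\Omega$, where $|\tilde\Lambda(z)|\le e^q\sum_tP(t)|z_t|$.*

*Proof.* We have $|\Lambda(p)-\Lambda(p')|\le\sum_tP(t)|p_t-p'_t|$ and $E|e^{\theta U_t}-1|\le2\theta$. Summing over $y$ proves the first claim.

As a function of $\log p$, the function $\tilde\Lambda$ is a Gaussian convolution of a function of exponential growth, and so is entire. An imaginary shift by a vector $y$ multiplies the modulus of the Gaussian kernel by $e^{\|y\|_2^2/(2\theta^2)}$. On $\Omega$ this factor is at most $e^{q/2}$. Thus

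$$|\tilde\Lambda(z)|\le e^{q/2}\tilde\Lambda(|z|)\le e^{q/2+\theta^2/2}\sum_tP(t)|z_t|.\qquad\square$$

Let $\Phi_v$ be the set of features below node $v$. For $S\subseteq\Phi_v$, put $p_y(h)=P(X_S=y\mid H_v=h)$ and $w_h=p_y(h)/p_y(0)$. The table at $v$ has entries in $[\gamma,1]$, so $w\in[\gamma,1/\gamma]^d$.

Cover this cube by $O((L/\theta)^d)$ disjoint *cells* $\prod_h[a_h,a_h(1+\theta/4))$, where each $a_h\le1/\gamma$ has the form $\gamma(1+\theta/4)^i$. Within a cell use the coordinates

$$\zeta_h=\frac2\theta\Big(\frac{w_h}{a_h}-1\Big)\in[0,1/2).$$

**Definition 4. Fingerprint.** The *fingerprint* of order $r$ of $S$ at $v$ is the list of numbers

$$E\big[\mathbf 1[w\in C]\,\zeta_1^{j_1}\cdots\zeta_d^{j_d}\ \big|\ H_v=0\big]$$

for all cells $C$ and all $0\le j_1,\dots,j_d<r$.

The fingerprint does not depend on the loss.

**Lemma 5.** *There are $r=O(L)$ and $\xi=2^{-O(L)}$ with the following property. If the fingerprints of $S,S'\subseteq\Phi_v$ differ by at most $\xi$ in each entry, then for every subset $O$ disjoint from $\Phi_v$ and every loss,*

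$$|\tilde R_\ell(O\cup S)-\tilde R_\ell(O\cup S')|\le\varepsilon/(10n).$$

*Proof.* For each value $o$ of $X_O$ define the matrix

$$A_o(t,h)=P(X_O=o,\,H_v=h\mid T=t),$$

and let $F(z)=\sum_o\tilde\Lambda(A_oz)$. Given $H_v$, the features below $v$ are independent of $(T,X_O)$. By homogeneity,

$$\tilde R_\ell(O\cup S)=\sum_yF(p_y)=E[F(1,w)\mid H_v=0]. \tag{5}$$

Each $A_o$ is nonnegative and has no zero row. A sector of half-angle $\theta$ is a convex cone, so $A_o$ maps $\Omega$ into itself. Consequently $F$ is holomorphic on the same $\Omega$, *however large the rest of the network is*. Lemma 4 gives

$$|F(z)|\le e^q\sum_hP(H_v=h)\,|z_h|.$$

Fix a cell. For complex $\zeta$ with all $|\zeta_h|\le1$, the point $(1,w)$ with $w_h=a_h(1+\theta\zeta_h/2)$ lies in $\Omega$. There $|F|\le M$, where $M=2e^q/\gamma$. By Cauchy's estimate, every Taylor coefficient of $F$ in $\zeta$ has modulus at most $M$. On the cell we have $|\zeta_h|\le1/2$, so the terms with some exponent at least $r$ sum to at most $Md\,2^{d-r}$.

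Let $D$ be the number of entries in a fingerprint. By (5), the two smoothed risks differ by at most

$$2Md\,2^{d-r}+MD\xi.$$

Choose $r=O(L)$ to make the first term at most $\varepsilon/(20n)$. Then $D=O(\varepsilon^{-d}L^{2d})$, and a suitable $\xi=2^{-O(L)}$ does the same for the second term. $\square$

## 6 An Optimal Filter Algorithm

The Fingerprint Filter is shown in Figure 1. Phase I constructs a relevant family, and Phase II shortens it.

For Phase II, partition the simplex of distributions of $T$ into $k=O(\varepsilon^{-q})$ parts of $\ell_1$-diameter at most $\varepsilon/10$. The *histogram* of $S$ lists the probabilities that the posterior $P(T\mid X_S)$ falls in each part.

```
Phase I (leaves to root)
For each node v, children first
  If v is a leaf
    Cand = all subsets of its panel
  Else
    Cand = all unions of one member of List(u) for each child u
  For each S in Cand
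    key(S) = fingerprint of S at v, estimated to within ξ/4
             and rounded down to multiples of ξ/2
  List(v) = one cheapest member of Cand for each key

Phase II (pruning)
For each S in List(root)
  key(S) = histogram of S, estimated to within ε/(40k)
           and rounded down to multiples of ε/(20k)
Return one cheapest member of List(root) for each key
```

Figure 1: The Fingerprint Filter.

**Theorem 4.** *On an instance of width $q$, the Fingerprint Filter returns an $\varepsilon$-relevant family with probability at least $1-1/n$. The size of the family is bounded in terms of $q$ and $\varepsilon$ alone. The running time is*

$$\exp\big(O(\varepsilon^{1-q}\log^{2q-1}(n/\varepsilon))\big).$$

*Proof.* A fingerprint has $D=O(\varepsilon^{-d}L^{2d})$ entries in $[0,1]$. The number of keys in Phase I is therefore at most

$$(2/\xi+1)^D=\exp\big(O(\varepsilon^{-d}L^{2d+1})\big).$$

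An inner node has at most the square of this number of candidates, and a leaf has at most $n$.

Every entry to be estimated is the mean of a $[0,1]$-valued variable. That variable can be sampled in polynomial time, by simulating the network and computing likelihoods by belief propagation. By Hoeffding's inequality and a union bound, polynomially many fresh samples (in $n/\varepsilon$) per candidate make all estimates accurate with probability at least $1-1/n$. This proves the time bound. The number of keys in Phase II depends only on $q$ and $\varepsilon$.

Assume the estimates are accurate, and take any subset $S$. Visit the nodes in the order of Phase I, modifying the subset as follows. When $v$ is reached, the part of the current subset in $\Phi_v$ is a candidate at $v$. Replace it by the member of List($v$) with the same key.

A replacement never raises the price. The two true fingerprints differ by at most $\xi$ in each entry, so by Lemma 5 every smoothed risk changes by at most $\varepsilon/(10n)$. After at most $n$ replacements we reach a member of List(root), with every smoothed risk changed by at most $\varepsilon/10$. By Lemma 4, every risk has changed by at most $3\varepsilon/10$.

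Phase II replaces this member by one that costs no more and whose histogram is within $\varepsilon/10$ in $\ell_1$. A risk is the expectation of a function of the posterior that takes values in $[0,1]$ and is 1-Lipschitz in $\ell_1$. This replacement therefore changes every risk by at most $3\varepsilon/10$.

Returning to the unmodified tables costs $\varepsilon/10$ for each of the initial and final subsets. The total is less than $\varepsilon$. $\square$

The network need not be known exactly. An $(\varepsilon/2)$-relevant family for a distribution within total variation $\varepsilon/4$ of the truth is $\varepsilon$-relevant for the truth. For a fully observed tree network, the Chow–Liu algorithm finds such a tree distribution with high probability from polynomially many samples [3]. We obtain:

**Corollary 1.** *Suppose the data come from an unknown tree network on $n$ observed variables with at most $q$ values each, and prices are additive. Then an $\varepsilon$-relevant family can be found with high probability from a number of samples polynomial in $n/\varepsilon$, within the time bound of Theorem 4.*

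This covers the networks of Theorem 1. On them, a filter that sees only samples and prices takes quasi-polynomial time, while every black-box wrapper needs exponentially many evaluations of the optimal classifier.

## 7 Conclusions

For networks of bounded width, the trade-off between accuracy and price can be resolved before the loss is known. A single short family of subsets is nearly optimal for all losses and budgets, and it can be computed in time $\exp(O(\log^{2q-1}n))$. Under rETH, tailoring the algorithm to one loss cannot improve that exponent. Black-box wrappers are exponentially slow on such networks.

These results determine the worst-case complexity, and we do not claim that the filter is practical as it stands. The lower bounds use features with polynomially many values, and the exact exponent also uses panels of two incompatible features. When every feature has unit price and $q\ge4$, we have shown only that the exponent lies between $2q-3$ and $2q-1$. The optimal dependence on $\varepsilon$ also remains open.
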